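\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb,theorem}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lm}[thm]{Lemma}
\newtheorem{pr}[thm]{Proposition}
\newtheorem{df}[thm]{Definition}
\newtheorem{cor}[thm]{Corollary}
{\theorembodyfont{\upshape}
\newtheorem{rmk}[thm]{Remark}
\newtheorem{examp}[thm]{Example}}
\numberwithin{equation}{section}
\DeclareMathOperator{\Epi}{Epi}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\exc}{exc}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\inte}{int}
\newcommand{\ox}{\overline{x}}
\newcommand{\hp}{\widehat{\partial}}
\newcommand{\hN}{\widehat{N}}
\newcommand{\hD}{\widehat{D}^{\ast}}
\newcommand{\pf}{\noindent\textbf{Proof. }}
\newcommand{\eop}{\hfill$\square$\bigskip}
\begin{document}

\begin{center}
\textbf{POINTWISE SUBDIFFERENTIAL CALCULUS AND CHARACTERIZATIONS OF IDEAL SOLUTIONS IN SET OPTIMIZATION}
\end{center}
\begin{center}
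Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip

\noindent{\small\textbf{Abstract:} We prove a sum rule for operator-valued subgradients of set-valued maps that applies to every Fr\'echet normal at every point of the value. The summands need be neither Lipschitz nor compact-valued, and the output space is an arbitrary Banach space. The rule is exact for convex maps and for a class of maps with nonconvex values. We then obtain conditions for sharp ideal solutions which are necessary and sufficient, with the same rate, for subsmooth and for semialgebraic problems.}

\section{Introduction}

This paper strengthens the sum rule and the optimality condition of Durea and Florea \cite{DF}. Both concern the subdifferentials of set-valued maps $F:X\rightrightarrows Y$ introduced in \cite{DS} and \cite{DF}, whose elements are linear operators from $X$ into a space $Y$ ordered by a cone $K$. By \cite[Proposition 3.17]{DF}, if $X$ is Asplund, $F_1$ is upper continuous, $F_2$ is $K$-Lipschitz, and both have $K$-sequentially compact values, then
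\begin{equation}
y^*\big(\partial(F_1+F_2)(\ox)\big)\subset\partial(y^*\circ F_1)(\ox)+\partial(y^*\circ F_2)(\ox) \label{old}
\end{equation}
for every nonzero positive functional $y^*$. This leads to a necessary condition for sharp ideal solutions \cite[Proposition 4.8]{DF}. However, linear scalarization does not distinguish a value from its convex hull. The resulting condition is not sufficient even for a map made of three affine functions (Example \ref{ex3}).

We prove (\ref{old}) with the Lipschitz property replaced by a metric inequality, and with compactness and upper continuity replaced by lower semicontinuity of the scalarizations. Our main rule goes further. It decomposes $y^*\circ T$, for a subgradient $T$ of the sum, whenever $-y^*$ is a Fr\'echet normal to $F_1(\ox)+F_2(\ox)+K$ at some point, whether or not that point can be reached by linear scalarization. For convex pairs, and for subsmooth pairs with a stable decomposition, these relations characterize the Fr\'echet subgradients of the sum. We also show that the multiplier $y^*$ cannot be removed, and neither can the Asplund property of $X$.

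The closest earlier rules are stated for coderivatives of epigraphical maps, an approach due to Bao and Mordukhovich \cite{BM}. They are \cite[Theorem 3.10]{M} and its ordered version by Mordukhovich and Nguyen \cite[Theorem 4.3]{MN}, and they require both $X$ and $Y$ to be Asplund. This excludes $C[0,1]$, $\ell^\infty$ and $L^\infty[0,1]$, the usual function spaces with solid positive cones. We obtain the mixed coderivative sum rule for every Banach space $Y$. Metric qualification conditions of the kind we use appear in \cite{IP}; see also \cite{BeM}. The related papers \cite{DFc} and \cite{DSt} develop conic cancellation laws, which give an exact rule when one summand is constant and the other has a convex value \cite[Proposition 3.10]{DFc}.

For sharp ideal solutions we give two characterizations. The first uses the pointwise rule and applies to subsmooth data. The second uses the limiting subdifferential of \cite{DF} and applies to semialgebraic data, without convexity or subsmoothness. The scalar model for such results is \cite{W}. Coderivatives at the minimal points of a value were used for a different solution concept in \cite{BQTT}. Our converses follow the method of Zheng and Ng \cite{ZN}, who combine approximate projections with subsmoothness \cite{ADT}. The semialgebraic argument is a dimension count in the spirit of \cite{DL} and \cite{DIL}.

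Section 2 contains the definitions and the known results we need. Section 3 develops the calculus and examines its limits. Section 4 treats ideal solutions.

\bigskip

Throughout, $X$ and $Y$ are real normed spaces, $B(X,Y)$ is the space of bounded linear operators, and products carry the sum norm. We write $B(x,r)$ for an open ball, $D_X$ for the closed unit ball, and $d_A=d(\cdot,A)$ for the distance to $A$. The excess is $\exc(A,B)=\sup_{a\in A}d(a,B)$, with $\exc(\emptyset,B)=0$.

\section{Preliminaries}

Fix a closed convex pointed cone $K\subset Y$ with positive dual cone $K^+$. A map $F:X\rightrightarrows Y$ may have empty values. We put $\Epi F(x)=F(x)+K$ and denote the graph of $\Epi F$ by $\epi F$. We call $F$ \emph{epi-closed around} $\ox$ if $\epi F\cap(U\times Y)$ is closed for some neighborhood $U$ of $\ox$.

\begin{df}[\cite{DS}, \cite{DF}]
Let $\ox\in\dom F$. The Fr\'echet subdifferential $\hp F(\ox)$ consists of those $T\in B(X,Y)$ for which
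\[
\exc\big(F(x),\Epi F(\ox)+T(x-\ox)\big)=o(\|x-\ox\|)\quad\text{as }x\to\ox .
\]
For $X$ Banach, the limiting subdifferential $\partial F(\ox)$ consists of the pointwise limits of sequences $T_n\in\hp F(x_n)$, where $x_n\to\ox$ in $\dom F$ and $\exc(\Epi F(x_n),\Epi F(\ox))\to0$.
\end{df}

The set $\hp F(\ox)$ is norm closed. For $y^*\in K^+\setminus\{0\}$, the map $y^*\circ F$ takes values in $\mathbb R$, ordered by $[0,\infty)$. Wherever $g(x)=\inf y^*(F(x))$ is finite, $\hp(y^*\circ F)(x)$ is the usual Fr\'echet subdifferential $\hp g(x)$, and it contains $y^*\circ T$ for all $T\in\hp F(x)$. We call $y^*$ \emph{admissible for $F$ at} $\ox$ if $g$ is lower semicontinuous (l.s.c.) and does not take the value $-\infty$ near $\ox$.

For $p\in\Omega$ and $\varepsilon\ge0$, the set $\hN_\varepsilon(\Omega,p)$ consists of the functionals $p^*$ such that $p^*(q-p)\le(\varepsilon+o(1))\|q-p\|$ as $q\to p$ in $\Omega$. We write $\hN=\hN_0$. If $A+K=A$ and $a\in A$, then $-\hN(A,a)\subset K^+$.

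\begin{df}
For $(x,y)\in\epi F$ and $y^*\in Y^*$, let
\[
\hD_\varepsilon F(x,y)(y^*)=\{x^*\in X^*\mid(x^*,-y^*)\in\hN_\varepsilon(\epi F,(x,y))\}.
\]
For $X$ Banach, $D^*F(x,y)(y^*)$ is the set of weak$^*$ limits of sequences $x_n^*\in\hD_{\varepsilon_n}F(x_n,y_n)(y^*)$, where $\varepsilon_n\downarrow0$ and $(x_n,y_n)\to(x,y)$ in $\epi F$.
\end{df}

Thus $D^*F$ always denotes the mixed coderivative \cite{M} of $\Epi F$. As in \cite{M}, $\Epi F$ is \emph{partially sequentially normally compact} (PSNC) at $(x,y)$ if every weak$^*$ null sequence $(x_n^*)$ as above, with $y^*=0$, is norm null.

We use Ekeland's principle and the weak$^*$ sequential compactness of the dual ball of an Asplund space. We also need the fuzzy sum rule and the approximate projection theorem, in the following forms.

\begin{pr}[{\cite{Fa}, \cite[Theorem 2.33]{M}}]\label{fuzzy}
Let $Z$ be Asplund, let $m:Z\to(-\infty,\infty]$ be l.s.c. near $z_0$ and finite at $z_0$, and let $\theta$ be Lipschitz near $z_0$. If $z_0$ is a local minimizer of $m+\theta$, then for every $\beta>0$ there are $z_1,z_2\in B(z_0,\beta)$, $z_1^*\in\hp m(z_1)$ and $z_2^*\in\hp\theta(z_2)$ with $|m(z_1)-m(z_0)|<\beta$ and $\|z_1^*+z_2^*\|<\beta$.
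\end{pr}

\begin{pr}[\cite{ZN}]\label{proj}
Let $A$ be a nonempty closed subset of a Banach space $Y$, and suppose that $Y$ is Asplund or $A$ is convex. For every $w\notin A$ there are $a\in A$ and $y^*\in-\hN(A,a)$ with
\[
\|y^*\|=1,\qquad\|w-a\|\le2d(w,A),\qquad y^*(a-w)\ge\tfrac12\|w-a\|.
\]
\end{pr}

A closed set $\Omega$ is \emph{subsmooth} at $\overline p$ (see \cite{ADT}) if, for each $\varepsilon>0$, one has $p^*(q-p)\le\varepsilon\|p^*\|\|q-p\|$ for all $p,q\in\Omega$ near $\overline p$ and all Clarke normals $p^*$ to $\Omega$ at $p$. We need a version that is uniform along a value of a map.

\begin{df}
The map $F$ is subsmooth at $\ox\in\dom F$ if $\exc(F(x),\Epi F(\ox))\to0$ as $x\to\ox$ and, for each $\varepsilon>0$, there is $\delta>0$ such that
\begin{equation}
x^*(x-\ox)-y^*(y-a)\le\varepsilon(\|x^*\|+\|y^*\|)(\|x-\ox\|+\|y-a\|) \label{ss}
\end{equation}
whenever $y\in F(x)$, $a\in\Epi F(\ox)$, $\|x-\ox\|+\|y-a\|<\delta$ and $x^*\in D^*F(\ox,a)(y^*)$.
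\end{df}

\begin{rmk}\label{rss}
If $\epi F$ is convex, then (\ref{ss}) holds with $\varepsilon=0$ and $\delta=\infty$. In general, the pairs $(x^*,-y^*)$ in (\ref{ss}) are Clarke normals to $\epi F$. Hence a finite covering shows that $F$ is subsmooth at $\ox$ if it is upper continuous at $\ox$, $F(\ox)$ is compact, and $\epi F$ is subsmooth at each point of $\{\ox\}\times F(\ox)$. The last requirement holds if, near each such point, $\epi F$ is convex or is given by finitely many $C^1$ inequalities satisfying the Mangasarian--Fromovitz condition. The values need not be convex or connected.
\end{rmk}

\section{Subdifferential calculus}

Our first lemma is what frees the output space from the Asplund property. We eliminate the second variable by minimization, apply the fuzzy sum rule in the first variable only, and recover the second by Ekeland's principle.

\begin{lm}\label{key}
Let $Z$ be Asplund, $W$ Banach, $\Omega\subset Z\times W$ closed, $\theta:Z\to\mathbb R$ Lipschitz, $w^*\in W^*$ and $\varepsilon\ge0$. Suppose that $p_0=(z_0,w_0)$ is a local minimizer on $\Omega$ of
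\[
(z,w)\mapsto\theta(z)+w^*(w)+\varepsilon\|(z,w)-p_0\|.
\]
Then for every $\eta>0$ there are $p\in\Omega\cap B(p_0,\eta)$, $z'\in B(z_0,\eta)$ and $z^*\in\hp\theta(z')$ such that $-(z^*,w^*)\in\hN_{\varepsilon+\eta}(\Omega,p)$.
\end{lm}

\pf We may assume $p_0=0$ and $\theta(0)=0$. Let $L$ be a Lipschitz constant of $\theta$ and put $\alpha=\eta/3$. Choose $r\in(0,\eta)$ such that $0$ is a minimizer on $\Omega_r=\{p\in\Omega\mid\|p\|\le r\}$. With $h(z,w)=w^*(w)+(\varepsilon+\alpha)\|(z,w)\|$ we have
\begin{equation}
\theta(z)+h(z,w)\ge\alpha\|(z,w)\|\quad\text{on }\Omega_r. \label{grow}
\end{equation}
The function
\[
m(z)=\lim_{s\downarrow0}\ \inf\{h(\zeta,w)\mid(\zeta,w)\in\Omega_r,\ \|\zeta-z\|\le s\}
\]
is l.s.c. and satisfies $m+\theta\ge0$ and $m(0)=0$. Take $0<\beta<\min\{\alpha,r\}$ with $(L+1)\beta<\alpha r$. Proposition \ref{fuzzy} gives $z_1,z'\in B(0,\beta)$ with $|m(z_1)|<\beta$, and $z^*\in\hp\theta(z')$ with $d(-z^*,\hp m(z_1))<\alpha$. Hence there is $s>0$ such that
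\[
m(z)\ge m(z_1)-z^*(z-z_1)-\alpha\|z-z_1\|\quad\text{if }\|z-z_1\|\le s.
\]
Since $h(z,w)\ge m(z)$ on $\Omega_r$, the function
\[
k(z,w)=h(z,w)-m(z_1)+z^*(z-z_1)+\alpha\|z-z_1\|
\]
is nonnegative on the closed set $\Omega'=\{(z,w)\in\Omega_r\mid\|z-z_1\|\le s\}$.

Choose $q_j=(\zeta_j,w_j)\in\Omega'$ with $\zeta_j\to z_1$ and $h(q_j)\to m(z_1)$. Then $k(q_j)\to0$, and (\ref{grow}) gives
\[
\alpha\limsup_j\|q_j\|\le\theta(z_1)+m(z_1)\le(L+1)\beta<\alpha r.
\]
By Ekeland's principle there are $p_j\in\Omega'$ with $\|p_j-q_j\|\to0$ such that $p_j$ minimizes $k+\alpha\|\cdot-p_j\|$ on $\Omega'$. For large $j$, both inequalities defining $\Omega'$ are strict at $p_j$, so $\Omega'$ and $\Omega$ coincide near $p_j$. The function $k-(z^*,w^*)$ is $(\varepsilon+2\alpha)$-Lipschitz. Therefore $-(z^*,w^*)\in\hN_{\varepsilon+3\alpha}(\Omega,p_j)$.\eop

Whenever a pair $F_1,F_2:X\rightrightarrows Y$ is under consideration, we put $F=F_1+F_2$, fix $\ox\in\dom F$, and write $A_i=\Epi F_i(\ox)$ and $A=A_1+A_2=\Epi F(\ox)$.

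\begin{df}
Let $a_i\in A_i$. The pair satisfies (Q) at $(\ox,a_1,a_2)$, with constant $\kappa>0$, if
\begin{equation}
d\big((u_1,v_1+v_2),\epi F\big)\le\kappa\|u_1-u_2\| \tag{Q}
\end{equation}
for all $(u_i,v_i)\in\epi F_i$ near $(\ox,a_i)$, $i=1,2$. It satisfies (Q) at $\ox$ if this holds for all $(u_i,v_i)\in\epi F_i$ with $u_1,u_2$ near $\ox$.
\end{df}

Suppose that $F_2$ is $K$-Lipschitz around $\ox$, meaning that $F_2(x)+L\|x-u\|e\subset F_2(u)+K$ for $x,u$ near $\ox$, with some $L>0$ and $e\in K\setminus\{0\}$. Then (Q) holds at $\ox$ with $\kappa=L\|e\|$. On the other hand, (Q) holds with $\kappa=1$ for arbitrary maps that depend on different factors of a product $X=X_1\times X_2$. It also follows from the hypotheses of \cite{M} and \cite{MN}, as we show next. In the next two proofs,
\[
\Omega=\{(u_1,u_2,v_1,v_2)\mid u_i\in U,\ v_i\in\Epi F_i(u_i),\ i=1,2\}\subset X^2\times Y^2,
\]
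where $U$ is a closed ball around $\ox$ over which both epigraphs are closed.

\begin{pr}\label{dualQ}
Let $X$ be Asplund, $Y$ Banach, $F_1,F_2$ epi-closed around $\ox$, and $a_i\in A_i$. Suppose that $\Epi F_i$ is PSNC at $(\ox,a_i)$ for one index $i$, and that
\[
D^*F_1(\ox,a_1)(0)\cap\big(-D^*F_2(\ox,a_2)(0)\big)=\{0\}.
\]
Then (Q) holds at $(\ox,a_1,a_2)$.
\end{pr}

\pf Put $\theta=\|u_1-u_2\|$, $\Omega_0=\Omega\cap\{\theta=0\}$ and $\overline p=(\ox,\ox,a_1,a_2)\in\Omega_0$. The left side of (Q) is at most the distance from $(u_1,u_2,v_1,v_2)$ to $\Omega_0$. So if (Q) fails, there are $p_n\to\overline p$ in $\Omega$ with
\[
0<n\theta(p_n)<d(p_n,\Omega_0)\to0.
\]
Ekeland's principle gives $q_n\in\Omega$ that minimizes $\theta+n^{-1}\|\cdot-q_n\|$ on $\Omega$ and satisfies $\|q_n-p_n\|\le n\theta(p_n)$. Then $q_n\to\overline p$ and $\theta(q_n)>0$.

Where $\theta>0$, its subgradients have the form $(-u^*,u^*)$ with $\|u^*\|=1$. Apply Lemma \ref{key} at $q_n$ with $w^*=0$ and $\eta<\min\{1/n,\theta(q_n)\}$. Varying one pair $(u_i,v_i)$ at a time, we get $(x_{in},y_{in})\to(\ox,a_i)$ and unit functionals $u_n^*$ with
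\[
u_n^*\in\hD_{2/n}F_1(x_{1n},y_{1n})(0),\qquad-u_n^*\in\hD_{2/n}F_2(x_{2n},y_{2n})(0).
\]
A subsequence of $(u_n^*)$ converges weak$^*$, and its limit is $0$ by hypothesis. This contradicts the PSNC property.\eop

\begin{pr}\label{split}
Let $X$ be Asplund, $Y$ Banach, and $F_1,F_2$ epi-closed around $\ox$. Assume (Q) at $(\ox,a_1,a_2)$ with constant $\kappa$, and let $x^*\in\hD_\varepsilon F(\ox,a_1+a_2)(y^*)$. Then for every $\eta>0$ there are $(x_i,y_i)\in\epi F_i\cap B((\ox,a_i),\eta)$ and $x_i^*\in\hD_{\varepsilon+\eta}F_i(x_i,y_i)(y^*)$, $i=1,2$, such that
\[
x^*=x_1^*+x_2^*,\qquad\|x_2^*\|\le\kappa\big(\max\{\|x^*\|,\|y^*\|\}+\varepsilon+\eta\big).
\]
\end{pr}

\pf Put $a=a_1+a_2$, $\varepsilon'=\varepsilon+\eta/2$ and $\lambda=\max\{\|x^*\|,\|y^*\|\}+\varepsilon'$. The function
\[
H(u,v)=y^*(v-a)-x^*(u-\ox)+\varepsilon'\|(u,v)-(\ox,a)\|
\]
is $\lambda$-Lipschitz and is nonnegative on $\epi F$ near $(\ox,a)$. Hence $H+\lambda d(\cdot,\epi F)\ge0$ near $(\ox,a)$. By (Q),
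\[
H(u_1,v_1+v_2)+\lambda\kappa\|u_1-u_2\|\ge0\quad\text{on }\Omega\text{ near }p_0=(\ox,\ox,a_1,a_2).
\]
So Lemma \ref{key} applies at $p_0$, with $\varepsilon'$ and $\eta/2$ in place of $\varepsilon$ and $\eta$, to $w^*=(y^*,y^*)$ and $\theta(u_1,u_2)=\lambda\kappa\|u_1-u_2\|-x^*(u_1)$. Every subgradient of $\theta$ has the form $(u^*-x^*,-u^*)$ with $\|u^*\|\le\lambda\kappa$. We obtain
\[
(x^*-u^*,u^*,-y^*,-y^*)\in\hN_{\varepsilon+\eta}(\Omega,p)
\]
at a point $p=(x_1,x_2,y_1,y_2)$ as close to $p_0$ as we wish. Varying one pair at a time gives the conclusion with $x_1^*=x^*-u^*$ and $x_2^*=u^*$.\eop

Next we pass from operator subgradients to normals of the epigraph.

\begin{lm}\label{link}
Let $F:X\rightrightarrows Y$ be any map, $A=\Epi F(\ox)$ and $a\in A$.

(i) If $T\in\hp F(\ox)$ and $-y^*\in\hN_\varepsilon(A,a)$, then $y^*\circ T\in\hD_{\varepsilon\max\{1,\|T\|\}}F(\ox,a)(y^*)$.

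(ii) Let $X,Y$ be Banach. Suppose that
\begin{equation}
\begin{gathered}
\Epi F\text{ has closed values near }\ox,\\
d(a,\Epi F(x))\to0\ \text{ as }x\to\ox\text{ in }\dom F.
\end{gathered}\label{lc}
\end{equation}
If $T\in\partial F(\ox)$ and $-y^*\in\hN(A,a)$, then $y^*\circ T\in D^*F(\ox,a)(y^*)$.
\end{lm}

\pf (i) As $(u,v)\to(\ox,a)$ in $\epi F$, we can write $v=b+T(u-\ox)+o(\|u-\ox\|)$ with $b\in A$. Then $b\to a$, and
\begin{align*}
y^*(T(u-\ox))-y^*(v-a)&=-y^*(b-a)+o(\|u-\ox\|)\\
&\le(\varepsilon+o(1))\big(\|v-a\|+\|T\|\|u-\ox\|\big)+o(\|u-\ox\|).
\end{align*}

(ii) Let $(x_n)$ and $(T_n)$ be sequences defining $T$, and put $C_n=\Epi F(x_n)$. Fix $\varepsilon>0$. For some $r>0$, the Lipschitz function $h(y)=y^*(y-a)+\varepsilon\|y-a\|$ is nonnegative on $A\cap B(a,2r)$. Since $\exc(C_n,A)\to0$, its infimum on $C_n\cap(a+rD_Y)$ is at least $-o(1)$. By (\ref{lc}), there are $b_n\in C_n$ with $b_n\to a$, so $h(b_n)\to0$. Ekeland's principle gives points $y_n\to a$ that minimize $h+\varepsilon\|\cdot-y_n\|$ on $C_n\cap(a+rD_Y)$. Thus $-y^*\in\hN_{2\varepsilon}(C_n,y_n)$ for large $n$.

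By uniform boundedness, $R=\max\{1,\sup_n\|T_n\|\}$ is finite, and (i) gives $y^*\circ T_n\in\hD_{2\varepsilon R}F(x_n,y_n)(y^*)$. Since $y^*\circ T_n\to y^*\circ T$ weak$^*$, a diagonal choice with $\varepsilon\downarrow0$ finishes the proof.\eop

We can now state the sum rule. Call $(a_1,a_2,y^*)$ a \emph{normal triple} if $a_i\in A_i$ and $-y^*\in\hN(A,a_1+a_2)$. Following \cite{M}, we say that the decomposition is \emph{inner semicompact} at $(\ox,a)$ if every sequence $(x_n,y_n)\to(\ox,a)$ in $\epi F$ has a subsequence along which $y_n=y_{1n}+y_{2n}$ with convergent $y_{in}\in\Epi F_i(x_n)$.

\begin{thm}\label{sum}
Let $X$ be Asplund and $F=F_1+F_2$.

(i) If (Q) holds at $\ox$, then (\ref{old}) holds for every $y^*\in K^+\setminus\{0\}$ that is admissible for $F_1$ and $F_2$ at $\ox$.

\noindent For the remaining assertions, let $Y$ be Banach and $F_1,F_2$ epi-closed around $\ox$.

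(ii) Let $T\in\hp F(\ox)$. For every normal triple such that (Q) holds at $(\ox,a_1,a_2)$ with constant $\kappa$,
\begin{equation}
y^*\circ T\in D^*F_1(\ox,a_1)(y^*)+\big(D^*F_2(\ox,a_2)(y^*)\cap C\|y^*\|D_{X^*}\big), \label{point}
\end{equation}
where $C=\kappa\max\{1,\|T\|\}$.

(iii) Let $a\in A$. Suppose that the decomposition is inner semicompact at $(\ox,a)$, and that (Q) holds at $(\ox,a_1,a_2)$ whenever $a_i\in A_i$ and $a_1+a_2=a$. Then, for all $y^*\in Y^*$,
\begin{equation}
D^*F(\ox,a)(y^*)\subset\bigcup_{\substack{a_i\in A_i\\a_1+a_2=a}}\big(D^*F_1(\ox,a_1)(y^*)+D^*F_2(\ox,a_2)(y^*)\big). \label{cod}
\end{equation}
If also (\ref{lc}) holds and $-y^*\in\hN(A,a)$, then this union contains $y^*\circ T$ for every $T\in\partial F(\ox)$.
\end{thm}

\pf (i) Put $g_i(x)=\inf y^*(F_i(x))$ and $g=g_1+g_2$. Let $(x_n)$ and $(T_n)$ define $T\in\partial F(\ox)$. Then $x_n^*=y^*\circ T_n\in\hp g(x_n)$ for large $n$, and $\lambda=\|y^*\|+\sup_n\|x_n^*\|+1$ is finite. The $\lambda$-Lipschitz function
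\[
H_n(u,v)=y^*(v)-g(x_n)-x_n^*(u-x_n)+n^{-1}\|u-x_n\|
\]
is nonnegative at all $(u,v)\in\epi F$ with $u$ near $x_n$. By (Q), $H_n(u_1,v_1+v_2)+\lambda\kappa\|u_1-u_2\|\ge0$ for $u_1,u_2$ near $x_n$ and all $v_i\in F_i(u_i)$. Taking infima over $v_1,v_2$ shows that $(x_n,x_n)$ is a local minimizer of
\[
\big[g_1(u_1)+g_2(u_2)\big]+\big[\lambda\kappa\|u_1-u_2\|-x_n^*(u_1)+n^{-1}\|u_1-x_n\|\big].
\]
Proposition \ref{fuzzy}, applied in $X^2$ with $\beta=1/n$, gives $x_{in}\to\ox$ and $x_{in}^*\in\hp g_i(x_{in})$ with
\[
\|x_{2n}^*\|\le\lambda\kappa+1,\qquad\|x_{1n}^*+x_{2n}^*-x_n^*\|\le3/n.
\]
Along a subsequence, $x_{in}^*\to x_i^*$ weak$^*$, and $x_1^*+x_2^*=y^*\circ T$. Finally, $\liminf_n g_i(x_{in})\ge g_i(\ox)$, which is the excess condition in the definition of $\partial(y^*\circ F_i)(\ox)$. So $x_i^*$ belongs to this set.

(ii) By Lemma \ref{link}(i), $y^*\circ T\in\hD_0F(\ox,a_1+a_2)(y^*)$. Apply Proposition \ref{split} with $\eta=1/n$ and pass to a weak$^*$ convergent subsequence. The bound is preserved because the dual norm is weak$^*$ l.s.c.

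(iii) Let $x_n^*\in\hD_{\varepsilon_n}F(x_n,y_n)(y^*)$ define $x^*\in D^*F(\ox,a)(y^*)$. Along a subsequence, $y_n=y_{1n}+y_{2n}$ with $y_{in}\in\Epi F_i(x_n)$ and $y_{in}\to a_i$. Epi-closedness gives $a_i\in A_i$. For large $n$, (Q) holds at $(x_n,y_{1n},y_{2n})$ with the constant it has at $(\ox,a_1,a_2)$. Apply Proposition \ref{split} there with $\eta=1/n$. The two summands of $x_n^*$ are bounded, and passing to weak$^*$ limits along a subsequence proves (\ref{cod}). The last assertion follows from Lemma \ref{link}(ii).\eop

\begin{rmk}
Assume the hypotheses of \cite[Proposition 3.17]{DF}. Then (Q) holds at $\ox$. The values are $K$-closed and $K$-bounded, and $\exc(F_i(u),\Epi F_i(x))\to0$ as $u\to x$, for all $x$ near $\ox$. Hence every $y^*\in K^+\setminus\{0\}$ is admissible and both maps are epi-closed around $\ox$. So (i) contains that proposition and, for $Y$ complete, (ii) applies to every normal triple with no further assumption.

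By Proposition \ref{dualQ}, inclusion (\ref{cod}) extends the mixed coderivative rule of \cite[Theorem 3.10]{M} (take $K=\{0\}$) and \cite[Theorem 4.3]{MN} to every Banach space $Y$.
\end{rmk}

For the converse in the nonconvex case we use the following stability property.

\medskip
\noindent(D) There are $\nu,\delta>0$ with this property: if $y_i\in F_i(x)$, $a\in A$ and $\sigma:=\|x-\ox\|+\|y_1+y_2-a\|<\delta$, then $a=a_1+a_2$ for some $a_i\in A_i$ with $\|y_i-a_i\|\le\nu\sigma$, $i=1,2$.
\medskip

\noindent For example, if $F_2$ is single-valued and Lipschitz near $\ox$, then (D) holds for every $F_1$, with $a_2=F_2(\ox)$.

\begin{thm}\label{exact}
Let $X$ be Asplund, $Y$ Banach, $F_1,F_2$ epi-closed around $\ox$, and $A$ closed. Assume (Q) at $\ox$ and one of the following:

(a) $\epi F_1$ and $\epi F_2$ are convex;

(b) $F_1,F_2$ are subsmooth at $\ox$, (D) holds, and either $Y$ is Asplund or $A$ is convex.

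\noindent Then an operator $T\in B(X,Y)$ belongs to $\hp(F_1+F_2)(\ox)$ if and only if there is $C>0$ such that (\ref{point}) holds for all normal triples.
\end{thm}

\pf Necessity is Theorem \ref{sum}(ii). Suppose that $T$ satisfies the condition but $T\notin\hp F(\ox)$. Then there are $\gamma>0$, $x_n\to\ox$ and $y_{in}\in F_i(x_n)$ such that $t_n=\|x_n-\ox\|>0$ and
\[
d(w_n,A)\ge\gamma t_n,\qquad\text{where }w_n=y_{1n}+y_{2n}-T(x_n-\ox).
\]
Let $a_n,y_n^*$ be given by Proposition \ref{proj} for $w_n$, and put $s_n=\|w_n-a_n\|\ge\gamma t_n$. Take any decomposition $a_n=a_{1n}+a_{2n}$ with $a_{in}\in A_i$. By (\ref{point}), $y_n^*\circ T=x_{1n}^*+x_{2n}^*$ with bounded sequences $x_{in}^*\in D^*F_i(\ox,a_{in})(y_n^*)$. Therefore
\[
\frac{s_n}2\le y_n^*(a_n-w_n)=\sum_{i=1}^2\big[x_{in}^*(x_n-\ox)-y_n^*(y_{in}-a_{in})\big].
\]
In case (a) both brackets are nonpositive, a contradiction. In case (b) we have $s_n\le2d(w_n,A)\to0$ and $t_n+\|y_{1n}+y_{2n}-a_n\|=O(s_n)$. By (D), we can choose the decomposition so that $\|y_{in}-a_{in}\|=O(s_n)$. Then (\ref{ss}) bounds both brackets from above by $o(s_n)$, again a contradiction.\eop

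\begin{cor}
In case (b), suppose that $F_2$ is single-valued and Lipschitz near $\ox$, and that (\ref{lc}) holds for all $a\in A$. Then the same condition characterizes $\partial(F_1+F_2)(\ox)$.
\end{cor}

\pf Let $(T_n)$ define $T\in\partial F(\ox)$. In the proof of Theorem \ref{sum}(iii) we can take $y_{2n}=F_2(x_n)$. This gives (\ref{point}), with $C=\kappa\max\{1,\sup_n\|T_n\|\}$, for all normal triples with $a_2=F_2(\ox)$. These are the only triples needed in the preceding proof. Hence $\partial F(\ox)=\hp F(\ox)$.\eop

One might hope for the inclusion $\partial(F_1+F_2)(\ox)\subset\partial F_1(\ox)+\partial F_2(\ox)$, without multipliers. It fails for every solid cone as soon as $\dim Y\ge2$.

\begin{examp}
Let $\dim Y\ge2$ and $e\in\inte K$. Since $Y\setminus\{0\}$ is connected, there is $v\notin K\cup(-K)$, and after scaling we have $e\pm v\in K$. Let $I$ be the segment joining $-v$ and $v$, and put $F_\pm(x)=(1\pm x)I$ for $x\in\mathbb R$. These maps are continuous and $K$-Lipschitz, with compact convex values. Their sum is constant on $[-1,1]$, so $0\in\hp(F_++F_-)(0)$.

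For $|x|<1$ we have $\inf y^*(F_\pm(x))=-(1\pm x)|y^*(v)|$. Any $T\in\hp F_\pm(x)$ would thus satisfy $y^*(T(1))=\mp|y^*(v)|$ for all $y^*\in K^+$. The left side is additive in $y^*$. The right side is not, because $y^*(v)$ takes both signs on $K^+$. Hence $\partial F_+(0)=\partial F_-(0)=\emptyset$.
\end{examp}

The standard scalar counterexample shows that the assumption on $X$ is needed as well.

\begin{examp}
A Banach space $X$ that is not Asplund has an equivalent rough norm $|\cdot|$ (see \cite[Chapter I]{DGZ}). This means that, for some $\rho>0$,
\[
\limsup_{h\to0}\frac{|x+h|+|x-h|-2|x|}{|h|}\ge\rho\quad\text{for all }x\in X.
\]
Take $e\in K$ and $y^*\in K^+$ with $y^*(e)=1$, and put $F_1=-|\cdot|e$ and $F_2=|\cdot|e$. Testing on the points $(x\pm h,F_1(x\pm h)+k)$ shows that $\hD_\varepsilon F_1(x,F_1(x)+k)(y^*)$ is empty for all $x\in X$ and $k\in K$, provided $\varepsilon$ is small. So (\ref{point}) fails for $\ox=0$, $T=0$ and the normal triple $(0,0,y^*)$.
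\end{examp}

We end the section by comparing the two subdifferentials of a semialgebraic map. For $x^*\in X^*$ and $e\in Y$, we write $x^*e$ for the operator $x\mapsto x^*(x)e$.

\begin{pr}\label{tame}
Let $X=\mathbb R^p$ with $p\geq1$, $Y=\mathbb R^q$ and $e\in\inte K$. Suppose that $K$ and the graph of $G:X\rightrightarrows Y$ are semialgebraic, and let $\ox\in\dom G$. Then the set
\[
\{x^*\in X^*\mid x^*e\in\partial G(\ox)\setminus\hp G(\ox)\}
\]
is nowhere dense.
\end{pr}

\pf Put $A=\Epi G(\ox)$. If $A=Y$, the set is empty. Otherwise consider the Gerstewitz-type function $\phi(y)=\sup\{t\mid y-te\in A\}$ (see \cite{GRTZ}). Since $A+K=A$ and $e\in\inte K$, it is finite, $K$-increasing and Lipschitz. It is nonnegative on $A$ and satisfies $\phi(y+te)=\phi(y)+t$. Let $\psi(x)=\inf\phi(G(x))$, let $\overline\psi$ be its l.s.c. hull, and define the semialgebraic set
\[
S=\{(x,u^*)\mid x\ne\ox,\ \overline\psi(x)\in\mathbb R,\ u^*\in\hp\overline\psi(x)\}.
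\]
As in \cite{DL}, $\dim S\le p$. Indeed, the set where $\overline\psi$ is finite splits into finitely many semialgebraic $C^1$ manifolds on which $\overline\psi$ is $C^1$. At a point of such a manifold of dimension $k$, the Fr\'echet subgradients lie in an affine space of dimension $p-k$. The frontier of a nonempty semialgebraic set has smaller dimension than the set \cite[Proposition 2.8.13]{BCR}, so $\dim(\operatorname{cl}S\setminus S)<p$. It therefore suffices to show that $(\ox,x^*)\in\operatorname{cl}S$ whenever $x^*e\in\partial G(\ox)\setminus\hp G(\ox)$.

Let $(x_n)$ and $(T_n)$ define $x^*e$. Then $T_n\to x^*e$ in norm. Since $\hp G(\ox)$ is closed, $x_n\ne\ox$ for large $n$. The excess condition makes $\psi(x_n)$ finite. From $T_n\in\hp G(x_n)$ and the properties of $\phi$ we get $\varepsilon_n\to0$ such that
\[
\psi(x)\ge\psi(x_n)+x^*(x-x_n)-\varepsilon_n\|x-x_n\|\quad\text{for }x\text{ near }x_n.
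\]
Thus $\overline\psi(x_n)=\psi(x_n)$, and $\overline\psi$ satisfies the same inequality. Proposition \ref{fuzzy}, with $\beta<\|x_n-\ox\|$, now gives points of $S$ converging to $(\ox,x^*)$.\eop

\section{Ideal solutions}

In this section $F:X\rightrightarrows Y$, $M\subset X$, $\ox\in M\cap\dom F$, $A=\Epi F(\ox)$ and $e\in K\setminus\{0\}$. In \cite{DF}, $\ox$ is a local ideal minimum on $M$ if $F(\ox)\not\subset F(x)+(Y\setminus-K)$ for $x\in M\setminus\{\ox\}$ near $\ox$. Equivalently, $F(x)\subset b_x+K$ for a single point $b_x\in F(\ox)$. Sharp solutions are the local ideal minima of $F-\mu\|\cdot-\ox\|e$. We work with a weaker requirement.

\begin{df}
Let $\mu\ge0$. The point $\ox$ is an ideal minimum of rate $\mu$ for $F$ on $M$ if
\begin{equation}
\exc\big(F(x),A+\mu\|x-\ox\|e\big)=o(\|x-\ox\|)\quad\text{as }x\to\ox\text{ in }M. \label{rate}
\end{equation}
\end{df}

\begin{rmk}
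For the sharp solutions of \cite{DF}, the excess in (\ref{rate}) vanishes near $\ox$. If $e\in\inte K$, then (\ref{rate}) holds exactly when, for every $\mu'<\mu$,
\[
F(x)\subset F(\ox)+\mu'\|x-\ox\|e+K\quad\text{for all }x\in M\text{ near }\ox.
\]
If $F(\ox)$ has a least element, this inclusion is precisely local ideal minimality for $F-\mu'\|\cdot-\ox\|e$. In that case the results below also characterize the sharp solutions of \cite{DF}.
\end{rmk}

We use the Lipschitz condition of \cite[Proposition 4.8]{DF}: there are $\ell,r>0$ such that
\begin{equation}
F(u)+\ell\|u-v\|e\subset F(v)+K,\quad\forall u\in B(\ox,r)\setminus M,\ \forall v\in B(\ox,r)\cap M. \label{L}
\end{equation}
Clarke's penalization argument \cite{Cl} applies to (\ref{rate}). Unlike in \cite[Proposition 4.6]{DF}, no compactness of $F(\ox)$ is needed, and $\ox$ may be isolated in $M$.

\begin{pr}\label{pen}
Assume (\ref{L}) and put $G=F+(\ell+\mu)d_M(\cdot)e$. If $\ox$ is an ideal minimum of rate $\mu$ for $F$ on $M$, then it is one for $G$ on $X$. In particular, $\mu D_{X^*}e\subset\hp G(\ox)$.
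\end{pr}

\pf Since $G=F$ on $M$, it is enough to consider $u\notin M$ with $t=\|u-\ox\|$ small. Choose $v\in M$ with $\|u-v\|\le d_M(u)+t^2$. Then $t-\|u-v\|\le\|v-\ox\|\le3t$, so
\[
F(u)+\ell\|u-v\|e\subset F(v)+K\subset A+\mu(t-\|u-v\|)e+o(t)D_Y.
\]
It follows that $G(u)\subset A+\mu te+o(t)D_Y$. The last assertion holds because $(\mu\|x-\ox\|-x^*(x-\ox))e\in K$ whenever $\|x^*\|\le\mu$.\eop

\begin{thm}\label{opt}
Let $X$ be Asplund and $\mu\ge0$, and assume (\ref{L}). Consider the following assertions:

(a) $\ox$ is an ideal minimum of rate $\mu$ for $F$ on $M$;

(b) $\mu D_{X^*}e\subset\partial\big(F+(\ell+\mu)d_M(\cdot)e\big)(\ox)$;

(c) for every $a\in A$ and every $y^*\in-\hN(A,a)$,
\[
\mu y^*(e)D_{X^*}\subset D^*F(\ox,a)(y^*)+(\ell+\mu)y^*(e)\partial d_M(\ox);
\]

(d) for every $y^*\in K^+\setminus\{0\}$ admissible for $F$ at $\ox$,
\[
\mu y^*(e)D_{X^*}\subset\partial(y^*\circ F)(\ox)+(\ell+\mu)y^*(e)\partial d_M(\ox).
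\]
Then the following hold.

(i) Assertion (a) implies (b) and (d). If $Y$ is Banach and $F$ is epi-closed around $\ox$, it also implies (c).

(ii) Let $Y$ be Banach, $F$ epi-closed around $\ox$, and $M$ closed and subsmooth at $\ox$. Suppose that $F$ is subsmooth at $\ox$ or $\epi F$ is convex, and that $Y$ is Asplund or $A$ is convex. Then (a) is equivalent to (c).

(iii) Let $X=\mathbb R^p$ and $Y=\mathbb R^q$ be Euclidean, $\mu>0$ and $e\in\inte K$. If $K$, $M$ and the graph of $F$ are semialgebraic, then (a) is equivalent to (b).
\end{thm}

\pf Put $c=\ell+\mu$, $f=c\,d_M(\cdot)e$ and $G=F+f$.

(i) Assume (a). By Proposition \ref{pen}, $x^*e\in\hp G(\ox)$ whenever $\|x^*\|\le\mu$, which gives (b). The map $f$ is continuous and $K$-Lipschitz, so it is epi-closed and the pair $(F,f)$ satisfies (Q) at $\ox$. Theorem \ref{sum}(i) gives (d).

For (c), Theorem \ref{sum}(ii) at the normal triple $(a,0,y^*)$ gives
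\[
y^*(e)x^*\in D^*F(\ox,a)(y^*)+D^*f(\ox,0)(y^*).
\]
It remains to estimate the last set. Let $u^*\in\hD_\varepsilon f(x,f(x)+k)(y^*)$ with $k\in K$ and $\varepsilon>0$. Testing on the points $(u,f(u)+k)$ shows that $x$ is a local minimizer of
\[
c\,y^*(e)d_M-u^*+2\varepsilon(1+c\|e\|)\|\cdot-x\|.
\]
By Proposition \ref{fuzzy}, $u^*$ lies within $3\varepsilon(1+c\|e\|)$ of a Fr\'echet subgradient of $c\,y^*(e)d_M$ at a point of $B(x,\varepsilon)$. Since $y^*(e)\ge0$, passing to the limit gives $D^*f(\ox,0)(y^*)\subset c\,y^*(e)\partial d_M(\ox)$.

(ii) Suppose that (c) holds and (a) fails. Then there are $\gamma>0$, $x_n\to\ox$ in $M$ and $y_n\in F(x_n)$ such that $t_n=\|x_n-\ox\|>0$ and $d(w_n,A)\ge\gamma t_n$, where $w_n=y_n-\mu t_ne$. Let $a_n,y_n^*$ be given by Proposition \ref{proj} for $w_n$, and put $s_n=\|w_n-a_n\|\ge\gamma t_n$. Choose $u_n^*\in D_{X^*}$ with $u_n^*(x_n-\ox)=t_n$. By (c),
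\[
\mu y_n^*(e)u_n^*=x_n^*+c\,y_n^*(e)m_n^*,\qquad x_n^*\in D^*F(\ox,a_n)(y_n^*),\quad m_n^*\in\partial d_M(\ox).
\]
Here $0\le y_n^*(e)\le\|e\|$, and each $m_n^*$ is a Clarke normal to $M$ at $\ox$ of norm at most one. In particular $(x_n^*)$ is bounded. Evaluating at $x_n-\ox$, we get
\[
\frac{s_n}2\le y_n^*(a_n-w_n)=\big[x_n^*(x_n-\ox)-y_n^*(y_n-a_n)\big]+c\,y_n^*(e)m_n^*(x_n-\ox).
\]
Since $M$ is subsmooth, the last term is at most $o(t_n)$, hence at most $o(s_n)$. If $\epi F$ is convex, the bracket is nonpositive. If $F$ is subsmooth, then $s_n\le2d(w_n,A)\to0$ and $t_n+\|y_n-a_n\|=O(s_n)$, so the bracket is at most $o(s_n)$ by (\ref{ss}). Both cases are contradictory.

(iii) Assume (b). By Proposition \ref{tame}, $x^*e\in\hp G(\ox)$ for a dense set of $x^*$ in $\mu D_{X^*}$. By closedness, this holds for all $x^*\in\mu D_{X^*}$. Let $x_n\to\ox$ in $M\setminus\{\ox\}$ and put $t_n=\|x_n-\ox\|$. Along a subsequence, $(x_n-\ox)/t_n\to h$. Choose $x^*$ with $\|x^*\|=x^*(h)=\mu$. Then $x^*(x_n-\ox)=\mu t_n+o(t_n)$, and $x^*e\in\hp G(\ox)$ gives $\exc(F(x_n),A+\mu t_ne)=o(t_n)$ along that subsequence. Every sequence has such a subsequence, so (a) holds.\eop

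The implication (a)$\Rightarrow$(d) contains \cite[Proposition 4.8]{DF}. The next example shows that the pointwise condition (c) gives strictly more information in the setting of (ii).

\begin{examp}\label{ex3}
Let $X=\mathbb R$, $M=[0,\infty)$, $\ox=0$, $Y=\mathbb R^2$, $K=\mathbb R^2_+$, $e=(1,1)$ and
\[
F(x)=\{(0,3)+xe,\ (3,0)+xe,\ (2,2)-xe\}.
\]
Condition (\ref{L}) holds with $\ell=1$. The data are semialgebraic, and $F$ is subsmooth at $0$ by Remark \ref{rss}. For $y^*=(\alpha,1-\alpha)$ with $\alpha\in[0,1]$, and for $|x|<1/4$, we have $\inf y^*(F(x))=3\min\{\alpha,1-\alpha\}+x$. Hence (d) with $\mu=1$ reads $[-1,1]\subset1+2[-1,0]$, which is true.

At $a=(2,2)$, however, each such $y^*$ belongs to $-\hN(A,a)$, and $D^*F(0,a)(y^*)=\{-1\}$. Since $0\notin-1+(1+\mu)[-1,0]$, condition (c) fails for every $\mu\ge0$. So $0$ is not an ideal minimum of any rate, although the scalarized condition holds.
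\end{examp}

\begin{rmk}
Neither converse extends to all Lipschitz data. Take $M=X=Y=\mathbb R$, $K=[0,\infty)$, $e=\mu=1$, and $F(x)=x^2\sin(1/x)$ with $F(0)=0$. Then $\partial F(0)=[-1,1]$, so (b), (c) and (d) hold at $0$, while (a) fails.
\end{rmk}

\begin{rmk}
Condition (\ref{L}) can be replaced by (Q) if one gives up the explicit constant. Let $X$ be Asplund, $Y$ Banach, $F$ epi-closed around $\ox$, and $M$ closed. Let $\Delta_M$ equal $\{0\}$ on $M$ and $\emptyset$ elsewhere, and suppose that $(F,\Delta_M)$ satisfies (Q) at $\ox$. Assertion (a) gives $\mu D_{X^*}e\subset\hp(F+\Delta_M)(\ox)$. Since $\epi\Delta_M=M\times K$, Theorem \ref{sum}(ii) provides $C>0$ such that
\[
\mu y^*(e)D_{X^*}\subset D^*F(\ox,a)(y^*)+\big(N(M,\ox)\cap C\|y^*\|D_{X^*}\big)
\]
for all $a\in A$ and $y^*\in-\hN(A,a)$, where $N(M,\ox)$ is the limiting normal cone. Under the assumptions listed in Theorem \ref{opt}(ii), this condition also implies (a). Indeed, that proof uses only that the second summands form a bounded set of Clarke normals to $M$ at $\ox$.
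\end{rmk}

\end{document}
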